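# Sharp Limits on What Full Trajectories Add to Empirical First-Passage Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical first-passage time keeps one number from each observed trajectory and discards the rest. We ask how much better the mean first-passage time of a reversible Markov process started in equilibrium can be inferred from the complete trajectories. We prove that the gain is limited by two universal constants. The variance improves by at most a factor $9/8$, and the exponential decay rate of the probability of an error of any given size improves by at most a factor $4/3$. Both constants are optimal. They do not depend on the number of states, the dimension, or the spectrum, and they yield lower bounds on errors at every sample size. No such constants exist for irreversible dynamics, or when the equilibrium distribution is known beforehand.

---

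Kinetic rates are commonly reported as inverse mean first-passage times. Given $n$ independent passages to a target, the simplest estimate of the mean $\langle\tau\rangle$ is the empirical first-passage time $\overline\tau_n=\sum_i\tau_i/n$. Bebon and Godec [1,2] bounded its deviation probabilities for reversible processes started in equilibrium. They found a "noise floor" at every $n$, and concluded that hundreds of passages or more may be needed to guarantee moderate accuracy.

That floor is a statement about one estimator. A simulation or single-molecule experiment often records the whole path, which may contain a vast number of transitions. One can fit a Markov model to these transitions and compute $\langle\tau\rangle$ from the fit [3,4]. In the setting of Ref. [1] this appears especially promising, because the same free-energy landscape governs both the initial states and the dynamics. *How far can the noise floor be lowered by using the complete trajectories?*

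Earlier work does not settle this. Greenwood and Wefelmeyer [5] identified efficient estimators of stationary averages from a long run of a Markov chain, and showed that reversibility is exploited by symmetrization. Zazanis [6] compared two particular estimators of passage times. Comparisons of model-based estimation with direct averaging in reinforcement learning [7,8] show that the former can win by arbitrarily large factors for the mean from a given state. With short trajectories started throughout the state space, the advantage can be exponential in the number of states [9]. To our knowledge, no system-independent limit on the gain has been found for equilibrium first passage.

Here we determine this limit, for both typical and large errors. Let $\sigma^2$ be the variance of $\tau$, and $\sigma_*^2$ the optimal variance per trajectory. Let $I(\theta)$ be the rate at which the probability that $\overline\tau_n$ errs as far as $\theta$ decays with $n$, and $J(\theta)$ the information-theoretic limit on this rate for complete trajectories. We prove

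$$\tfrac89\,\sigma^2\le\sigma_*^2\le\sigma^2, \tag{1}$$

$$I(\theta)\le J(\theta)\le\tfrac43\,I(\theta)\qquad\forall\,\theta>0, \tag{2}$$

and show that neither $8/9$ nor $4/3$ can be improved. We use standard tools: the Cramér–Rao inequality on path space, familiar from uncertainty relations [10], and Bahadur's change-of-measure argument [11]. The new ingredients are an exact formula for $\sigma_*^2$, a fractional variant of the Doob transform [12] that preserves detailed balance, and the extremal processes. Complete proofs are in the Supplementary Material (SM).

*Setup.—*We consider Markov jump processes on a finite connected graph with a target $a$ and remaining states $\Omega$. Diffusions are treated in Appendix I. The rates $k_{xy}$ are positive on the edges and obey detailed balance. The initial state $x_0$ is drawn from $\pi$, the equilibrium distribution conditioned on $\Omega$, and each path is observed until it reaches $a$.

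Let $\mathcal R$ be the set of path laws of all such processes on the given graph, and let $\mathbb P\in\mathcal R$ be the true one. An estimator $\hat\tau_n$ is *any* function of $n$ independent paths. It is unbiased, or consistent, if it has that property for every $\mathbb Q\in\mathcal R$. Brackets $\langle\cdot\rangle$ denote averages under $\mathbb P$, and functions of the state are averaged over $\pi$.

We write $\hat Lf(x)=\sum_yk_{xy}(f_y-f_x)$ for the backward generator and $\mu_1$ for the smallest first-passage rate. The conductance of an edge is $c_{xy}=\pi_xk_{xy}$. The mean first-passage time $T_x$ from $x$ solves $\hat LT=-1$ with $T_a=0$. With

$$m\equiv\langle\tau\rangle,\qquad V\equiv\operatorname{Var}T,\qquad M\equiv\langle T^2\rangle=V+m^2,$$

one has $\sigma^2=V+M$ (Lemma 1). The Cramér transform

$$I(\theta)\equiv\sup_{\lambda<\mu_1}\big[\lambda\theta-\ln\langle e^{\lambda\tau}\rangle\big] \tag{3}$$

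is the exact decay rate of $\mathbb P(\overline\tau_n>\theta)$ for $\theta>m$, and of $\mathbb P(\overline\tau_n<\theta)$ for $0<\theta<m$ [13]. The concentration inequalities of Ref. [1] are obtained by bounding $I$ from below.

*Bound on the variance.—*Let $s$ be the score, i.e., the derivative of the log-likelihood of one path along a smooth curve in $\mathcal R$ through $\mathbb P$. Define

$$\sigma_*^2\equiv\sup_s\frac{\langle s\,\tau\rangle^2}{\langle s^2\rangle}.$$

Every unbiased estimator has variance at least $\sigma_*^2/n$, for every $n$. Biased estimators obey the same bound in the local asymptotic minimax sense. The maximum-likelihood fit of a reversible Markov model attains it as $n\to\infty$ (see Sec. S2).

Our first main result is an exact expression for the variance that trajectories can remove,

$$\sigma^2-\sigma_*^2=\min_f\big[\operatorname{Var}(T-f)+\mathcal F(f)\big],\qquad
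\mathcal F(f)\equiv\sum_{\{x,y\}\subset\Omega}c_{xy}\frac{T_xT_y}{T_x+T_y}(f_x-f_y)^2, \tag{4}$$

together with the bound

$$1-\frac{\sigma_*^2}{\sigma^2}\le\frac{VM}{(4V+M)(V+M)}=\frac{v^2-1}{2v(5v-3)}\le\frac19, \tag{5}$$

where $v\equiv\sigma^2/m^2\ge1$.

The mechanism is simple. The error of a single passage splits into two uncorrelated parts, $\tau-m=[T(x_0)-m]+\mathcal M$, due to the initial state and to the subsequent noise. Tilting the free energy in proportion to $T$ produces the score $2[T(x_0)-m]+\mathcal M$. The two combinations differ only by a factor 2 in one coefficient, so their squared correlation is at least $8/9$. This is the Kantorovich constant for the ratio 2.

*Bound on large deviations.—*Let $D(\mathbb Q\|\mathbb P)$ be the relative entropy of two path laws, and define

$$J(\theta)\equiv\inf\{D(\mathbb Q\|\mathbb P):\ \mathbb Q\in\mathcal R,\ \langle\tau\rangle_{\mathbb Q}=\theta\}. \tag{6}$$

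This measures how well one path distinguishes the true process from all equilibrium processes with mean $\theta$. The exponentially tilted law $\propto e^{\lambda\tau}\mathbb P$ has relative entropy $I(\theta)$ for a suitable $\lambda$. In general, however, it does not belong to $\mathcal R$. If $u_x$ denotes the mean of $e^{\lambda\tau}$ from $x$, the tilted process starts from $\pi u$, whereas its equilibrium is $\pi u^2$.

We use a different tilt. For $\lambda<\mu_1$ let $\mathbb Q_\lambda$ have the initial distribution and rates

$$\pi^\lambda_x\propto\pi_xu_x^{4/3},\qquad k^\lambda_{xy}=k_{xy}\,\frac{z+z^2+z^3}{3},\qquad z\equiv\Big(\frac{u_y}{u_x}\Big)^{1/3}. \tag{7}$$

Our second main result is that $\mathbb Q_\lambda\in\mathcal R$, that its mean $m_\lambda$ takes every value in $(0,\infty)$, and that

$$D(\mathbb Q_\lambda\|\mathbb P)\le\tfrac43\big[\lambda m_\lambda-\ln\langle e^{\lambda\tau}\rangle\big]\le\tfrac43I(m_\lambda). \tag{8}$$

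This gives Eq. (2). The origin of the exponent is clearest for diffusions, where $4/3$ is the only positive power of $u$ for which the path-dependent part of the relative entropy cancels [see Eq. (13)].

*Illustration and sharpness of the bounds.—*Eq. (5) requires only the first two moments of $\tau$. For the moments tabulated in Ref. [1], trajectories can remove at most about 10% of the variance in the calmodulin model, and at most 0.6% in the three-dimensional search. For Brownian exit from a $d$-dimensional ball the first inequality in Eq. (5) is an equality, and

$$\frac{\sigma_*^2}{\sigma^2}=\frac{8(d+1)^2}{9(d+1)^2-1}. \tag{9}$$

This equals $32/35$ for $d=1$ and tends to $8/9$ as $d\to\infty$.

Our third main result is that both constants are optimal already for birth–death chains. The ratio $8/9$ is approached by chains with constant drift towards the target (Theorem 3). The ratio $4/3$ is approached by a deep trap below a long, rapidly crossed barrier (Theorem 4). In the latter case the relevant error is a sample of unusually short passages, which the paths help to expose as accidental.

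*Uncertainty quantification.—*Eq. (8) extends the noise floor to estimators that use the paths. It has three consequences, proved in Sec. S3.

(i) Fix any $n\ge1$, $\theta>0$ and $0<\alpha<1$. Let $B$ be an event determined by the $n$ paths that has probability at least $1-\alpha$ under every $\mathbb Q\in\mathcal R$ with mean $\theta$. Then

$$\mathbb P(B)\ge\exp\Big[-\frac{\frac43nI(\theta)+\ln2}{1-\alpha}\Big]. \tag{10}$$

For example, any confidence interval with coverage $1-\alpha$ on $\mathcal R$ contains the false value $\theta$ with at least this probability.

(ii) For every $n\ge1$, every unbiased estimator, and $n'\equiv4n/3$,

$$\big\langle e^{n'\lambda\hat\tau_n}\big\rangle\ge\big\langle e^{\lambda\tau}\big\rangle^{n'}\qquad\forall\,\lambda<\mu_1. \tag{11}$$

Thus a Cramér–Chernoff bound for $n$ complete trajectories is never better than the one for the average of $4n/3$ bare first-passage times.

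(iii) For every consistent estimator and every $\theta>m$,

$$\liminf_{n\to\infty}\frac1n\ln\mathbb P(\hat\tau_n>\theta)\ge-\tfrac43I(\theta). \tag{12}$$

The same holds for $\mathbb P(\hat\tau_n<\theta)$ when $0<\theta<m$, and there the constant $4/3$ cannot be lowered (Theorem 4).

*Conclusion.—*For reversible dynamics started in equilibrium, the first-passage times contain nearly all that the trajectories reveal about $\langle\tau\rangle$. Recording one eighth more passages gains at least as much in asymptotic variance as any analysis of the paths. Recording one third more does the same for the error exponent at every error size. Substantial improvements therefore require a different sampling design [9] or additional knowledge, such as the equilibrium distribution [4] (see Appendix III). It remains open whether upward deviations alone admit a constant below $4/3$, and how the constants grow with dissipation.

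*Appendix I: Diffusions.—*Let $\Omega\subset\mathbb R^d$ be a bounded, connected, smooth domain. Each boundary component is either absorbing or normally reflecting, and at least one is absorbing. Let $dx_t=-\nabla\varphi\,dt+\sqrt2\,dW_t$ and $\pi\propto e^{-\varphi}$. Let $\mathcal R$ comprise all potentials that are smooth up to the boundary. We show that Eqs. (1), (2), (5) and (10)–(12) remain valid.

By Girsanov's theorem the perturbation $\varphi\to\varphi-\epsilon g$ has score
$$s_g=g(x_0)-\langle g\rangle+2^{-1/2}\int_0^\tau\nabla g\cdot dW_t .$$
By Itô's formula, $\tau-m=T(x_0)-m+\mathcal M$ with $\mathcal M=\sqrt2\int_0^\tau\nabla T\cdot dW_t$. The mean occupation density is $\pi T$, so $\langle\tau^2\rangle=2M$ and $\langle\mathcal M^2\rangle=M$. Since $s_{2T}=2[T(x_0)-m]+\mathcal M$,
$$\sigma_*^2\ge\frac{(2V+M)^2}{4V+M}=\sigma^2-\frac{VM}{4V+M},$$
which is Eq. (5).

For the unit ball with constant $\varphi$ we have $T=(1-|x|^2)/2d$, and hence $T-|\nabla T|^2=(1+2/d)(T-m)$. Integration by parts gives
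$$\langle\mathcal Ms_g\rangle=\langle T\nabla T\cdot\nabla g\rangle=(1+2/d)\operatorname{Cov}(T,g).$$
Therefore $\langle s_g\tau\rangle$ and $\langle s_gs_{2T}\rangle$ are proportional as functionals of $g$, so $g=2T$ is optimal. Taking $g=2T$ in the last display gives $M=2(1+2/d)V$, and Eq. (9) follows.

For large deviations, let $\mathbb Q$ have the potential $\varphi-\beta\ln u$ and mean $m'$. Put $Y=\langle\int_0^\tau|\nabla\ln u|^2dt\rangle_{\mathbb Q}$. Girsanov's theorem gives
$$D(\mathbb Q\|\mathbb P)=\beta\langle\ln u(x_0)\rangle_{\mathbb Q}-\ln\langle u^\beta\rangle+\tfrac14\beta^2Y .$$
Because $\hat Lu=-\lambda u$, the generator of $\mathbb Q$ maps $\ln u$ to $-\lambda+(\beta-1)|\nabla\ln u|^2$. Dynkin's formula then yields $\langle\ln u(x_0)\rangle_{\mathbb Q}=\lambda m'-(\beta-1)Y$, so that

$$D(\mathbb Q\|\mathbb P)=\beta\lambda m'-\ln\langle u^\beta\rangle+\beta\big(1-\tfrac34\beta\big)Y. \tag{13}$$

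At $\beta=4/3$ the last term vanishes, and Jensen's inequality gives Eq. (8). The remaining arguments of Sec. S3 apply unchanged.

*Appendix II: Other initial conditions.—*Eqs. (1) and (2) also hold when $x_0$ is drawn from $p_0\propto q\,\pi$ with a known weight $q\ge0$. An example is local equilibrium within a set of reactant states. Discard any component of $\Omega$ on which $q$ vanishes identically, and take all averages over $p_0$. Set $V=\operatorname{Var}T$ and $M=\sigma^2-V$. The choice $g=2T$, $\gamma_{xy}=T_x+T_y$ in Eq. (S5) again has score $2[T(x_0)-m]+\mathcal M$, which gives $\sigma_*^2\ge(2V+M)^2/(4V+M)\ge\frac89\sigma^2$. The proof of Theorem 2 carries over with $p_0$ in place of $\pi$ as the initial law. For a single starting state $V=0$, and trajectories do not reduce the variance at all.

*Appendix III: Necessity of the assumptions.—*First drop detailed balance. Consider the one-way cycle $1\to2\to\dots\to N\to a\to1$ with unknown mean holding times $h_i$, started from the steady state conditioned on $\Omega$. Then $m=\frac12(H+\sum_ih_i^2/H)$, where $H=\sum_ih_i$. At $h_i\equiv1$ we have $\sigma^2=(N+1)(N+5)/12$ and $\partial m/\partial h_i=(N+1)/2N$, and state $i$ is visited with probability $i/N$. Inserting the empirical holding times into $m$ gives the asymptotic variance $\frac{(N+1)^2}{4N}\sum_{i\le N}1/i$. This is a fraction $O(\ln N/N)$ of $\sigma^2$.

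Next keep detailed balance but suppose that $\pi$ is known. Then $g=0$ in Eq. (S5). By Eq. (S3) and the Cauchy–Schwarz inequality, the optimal variance becomes
$$\sum_{\rm edges}c_{xy}\frac{(T_x-T_y)^4}{T_x+T_y}.$$
For the chains of Theorem 3 this is at most $m$, while $\sigma^2\ge m^2$ and $m\to\infty$.

In both cases the gain in variance is unbounded. So is the gain in the error exponent, since for small errors $J/I$ cannot stay bounded uniformly unless the ratio of variances does.

---

# Supplementary Material

Throughout, $\sum_{x,y}$ runs over $x\in\Omega$ and all neighbors $y$ of $x$, including $a$. The sum $\sum_{\rm edges}$ counts each edge once, including the edges to $a$.

## S1. Path-space identities and preparatory Lemmas

Let $t_x$ be the time a path spends in $x$, and $N_{xy}$ its number of jumps $x\to y$. A process $\mathbb Q$ with initial law $\pi'$ and rates $k'_{xy}=r_{xy}k_{xy}$ has

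$$\ln\frac{d\mathbb Q}{d\mathbb P}=\ln\frac{\pi'(x_0)}{\pi(x_0)}+\sum_{x,y}\big[N_{xy}\ln r_{xy}-(r_{xy}-1)k_{xy}t_x\big]. \tag{S1}$$

Since $\langle N_{xy}\rangle_{\mathbb Q}=k'_{xy}\langle t_x\rangle_{\mathbb Q}$, it follows that

$$D(\mathbb Q\|\mathbb P)=\sum_x\pi'_x\ln\frac{\pi'_x}{\pi_x}+\sum_{x,y}\langle t_x\rangle_{\mathbb Q}\,k_{xy}\,(r_{xy}\ln r_{xy}-r_{xy}+1). \tag{S2}$$

### A. Lemma 1: Second moments of path functionals

*For a function $f$ on states and a function $F$ on directed edges, let*
$$X[f,F]\equiv f(x_0)-\langle f\rangle+\sum_{x,y}F_{xy}(N_{xy}-k_{xy}t_x).$$
*Then $\langle X[f,F]\rangle=0$ and*

$$\langle X[f,F]^2\rangle=\operatorname{Var}f+\sum_{x,y}c_{xy}T_xF_{xy}^2. \tag{S3}$$

*Moreover, $\tau-m=X[T,\,T_y-T_x]$, $\sigma^2=V+M$, and*

$$\sum_{\rm edges}c_{xy}(T_x-T_y)^2=m,\qquad\sum_{\rm edges}c_{xy}(T_x+T_y)(T_x-T_y)^2=M. \tag{S4}$$

*Proof.* The variables $N_{xy}-k_{xy}t_x$ are terminal values of orthogonal martingales. They have mean zero given $x_0$, and variance $k_{xy}\langle t_x\rangle$. Let $G(z,x)$ be the mean time spent in $x$ starting from $z$. Detailed balance gives $\pi_zG(z,x)=\pi_xG(x,z)$, and summing over $z$ gives $\langle t_x\rangle=\pi_xT_x$. This proves Eq. (S3).

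The expression for $\tau-m$ follows from $\sum_{x,y}(T_y-T_x)N_{xy}=-T(x_0)$ and $\hat LT=-1$.

If $f_a=0$, summation by parts gives $\sum_{\rm edges}c_{xy}(T_x-T_y)(f_x-f_y)=\langle f\rangle$. The choices $f=T$ and $f=T^2$ yield Eq. (S4). Eq. (S3) then gives $\sigma^2=V+M$. ∎

### B. Lemma 2: An inequality for the tilted rates

*For $z>0$ and $r=(z+z^2+z^3)/3$,*
$$r\ln r-r+1-4r\ln z\le\tfrac43(1-z^3).$$

*Proof.* Divide by $r$ and use $(1-z^3)/r=3(1-z)/z$. The claim becomes $\phi(r)\le4\phi(z)$, where $\phi(y)=\ln y+1/y-1$. Both sides vanish at $z=1$. With $w=1+z+z^2$,
$$\frac{d}{dz}\big[4\phi(z)-\phi(r)\big]=\frac{z-1}{z^2}\Big[4-\frac{(z^2+2z+3)(3z^2+2z+1)}{w^2}\Big]=\frac{(z-1)(z^2-1)^2}{z^2w^2}.$$
This has the sign of $z-1$, so $4\phi(z)-\phi(r)$ is minimal at $z=1$. ∎

## S2. Complete proof of the variance bound

### A. Statistical meaning of $\sigma_*^2$

Every $\mathbb Q\in\mathcal R$ has a unique representation

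$$\pi'_x\propto\pi_xe^{g_x},\qquad k'_{xy}=k_{xy}e^{\gamma_{xy}-g_x}, \tag{S5}$$

with $\langle g\rangle=0$ and one free parameter $\gamma_{xy}=\gamma_{yx}$ per edge. Adding the same constant to $g$ and $\gamma$ changes nothing. By Eq. (S1) the scores are $s=X[g,\gamma_{xy}-g_x]$, and the log-likelihood is concave in $(g,\gamma)$. By Eq. (S3) the Fisher information is nonsingular. Both $\tau$ and the number of jumps have exponential moments. Hence the family is differentiable in quadratic mean, and the derivative of the mean in the direction $s$ is $\langle s\tau\rangle$.

Let $\hat\tau_n$ be unbiased and let $\mathbb Q$ have parameters $\epsilon(g,\gamma)$. The Cauchy–Schwarz inequality gives
$$(\langle\tau\rangle_{\mathbb Q}-m)^2\le\operatorname{Var}(\hat\tau_n)\,\big[\langle(d\mathbb Q/d\mathbb P)^2\rangle^n-1\big].$$
Letting $\epsilon\to0$ yields $n\operatorname{Var}\hat\tau_n\ge\sigma_*^2$.

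For arbitrary estimators, the local asymptotic minimax theorem [14, Theorem 8.11] gives
$$\liminf_{n\to\infty}\ \sup_{\mathbb Q\in U}\ n\big\langle(\hat\tau_n-\langle\tau\rangle_{\mathbb Q})^2\big\rangle_{\mathbb Q}\ge\sigma_*^2$$
for every neighborhood $U$ of $\mathbb P$.

Finally, maximizers of a concave log-likelihood with nonsingular information are asymptotically normal, with the inverse information as covariance [15]. The fitted mean therefore has asymptotic variance $\sigma_*^2$.

### B. Theorem 1: Optimal variance

*Eqs. (4) and (5), and hence Eq. (1), hold for every $\mathbb P\in\mathcal R$.*

*Proof.* By definition, $\sigma_*^2$ is the squared norm of the projection of $\tau-m$ onto the linear space of scores. Thus $\sigma^2-\sigma_*^2=\min_s\langle(\tau-m-s)^2\rangle$. Substitute $g=2T-f$ and $\gamma_{xy}=T_x+T_y+\delta_{xy}$, where $\delta$ is symmetric. Then
$$\tau-m-s=X[f-T,\,-f_x-\delta_{xy}].$$
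By Eq. (S3), its second moment is $\operatorname{Var}(T-f)$ plus one term per edge,
$$c_{xy}\big[T_x(f_x+\delta_{xy})^2+T_y(f_y+\delta_{xy})^2\big].$$
The minimum of this term over $\delta_{xy}$ is $c_{xy}\frac{T_xT_y}{T_x+T_y}(f_x-f_y)^2$, which is zero for edges to $a$. This proves Eq. (4).

Next, Eq. (S4) gives

$$\frac M4-\mathcal F(T)=\frac14\sum_{\rm edges}c_{xy}\frac{(T_x-T_y)^4}{T_x+T_y}\ge0. \tag{S6}$$

Taking $f=\beta T$ in Eq. (4), we obtain
$$\sigma^2-\sigma_*^2\le\min_\beta\Big[(1-\beta)^2V+\beta^2\frac M4\Big]=\frac{VM}{4V+M}.$$
Eq. (5) follows from $V=(v-1)m^2/2$, $M=(v+1)m^2/2$, and
$$(4V+M)(V+M)-9VM=(2V-M)^2\ge0 .\qquad∎$$

## S3. Complete proof of the deviation bound

### A. Theorem 2: A nearby equilibrium process with any prescribed mean

*For $\lambda<\mu_1$ the process (7) lies in $\mathcal R$ and obeys Eq. (8). Its mean $m_\lambda$ takes every value in $(0,\infty)$. Consequently Eq. (2) holds.*

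*Proof.* The function $u$ is finite and positive, with $u_a=1$ and $\hat Lu=-\lambda u$. Write $r(z)=(z+z^2+z^3)/3$ and $z_{xy}=(u_y/u_x)^{1/3}$. Since $r(z)=z^4r(1/z)$,
$$u_x^{4/3}r(z_{xy})=u_y^{4/3}r(z_{yx}).$$
Hence the rates $k^\lambda$ obey detailed balance with respect to $\pi^\lambda$, and $\mathbb Q_\lambda\in\mathcal R$.

Let $\bar t_x$ be the mean occupation times under $\mathbb Q_\lambda$. The first term of Eq. (S2) equals $\frac43\langle\ln u(x_0)\rangle_{\mathbb Q_\lambda}-\ln\langle u^{4/3}\rangle$. Along every path $\ln u(x_0)=-3\sum_{x,y}N_{xy}\ln z_{xy}$, because $u_a=1$. Therefore, with $z=z_{xy}$ and $r=r(z_{xy})$,
$$D(\mathbb Q_\lambda\|\mathbb P)=-\ln\langle u^{4/3}\rangle+\sum_{x,y}\bar t_xk_{xy}\big[r\ln r-r+1-4r\ln z\big].$$
Apply Lemma 2 and use $\sum_yk_{xy}(1-z_{xy}^3)=-\hat Lu(x)/u_x=\lambda$. This gives
$$D(\mathbb Q_\lambda\|\mathbb P)\le\tfrac43\lambda m_\lambda-\ln\langle u^{4/3}\rangle .$$
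Jensen's inequality, $\langle u^{4/3}\rangle\ge\langle u\rangle^{4/3}=\langle e^{\lambda\tau}\rangle^{4/3}$, completes the proof of Eq. (8).

Since $D\ge0$, Eq. (8) implies $\lambda m_\lambda\ge\ln\langle e^{\lambda\tau}\rangle$. As $\lambda\uparrow\mu_1$ the right side diverges, so $m_\lambda\to\infty$. For $\lambda<0$ and any $\delta>0$ the same inequality gives
$$m_\lambda\le\delta-|\lambda|^{-1}\ln\mathbb P(\tau\le\delta).$$
As $\mathbb P(\tau\le\delta)>0$, it follows that $m_\lambda\to0$ when $\lambda\to-\infty$. By continuity $m_\lambda$ takes every positive value, and so $J\le\frac43I$.

Finally, recall the Gibbs variational inequality

$$\langle X\rangle_{\mathbb Q}\le D(\mathbb Q\|\mathbb P)+\ln\langle e^X\rangle. \tag{S7}$$

Taking $X=\lambda\tau$ gives $I\le J$. ∎

### B. Proof of the lower bounds on errors

For Eq. (10), choose $\lambda$ with $m_\lambda=\theta$. The data-processing inequality gives
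$$nD(\mathbb Q_\lambda\|\mathbb P)\ge\mathbb Q_\lambda(B)\ln\frac1{\mathbb P(B)}-\ln2 ,$$
and the claim follows from Eq. (8).

For Eq. (11), apply Eq. (S7) to $n$ paths, with $\mathbb Q=\mathbb Q_\lambda$ and $X=n'\lambda\hat\tau_n$. Unbiasedness and Eq. (8) give
$$\ln\langle e^X\rangle\ge n'\lambda m_\lambda-nD(\mathbb Q_\lambda\|\mathbb P)\ge n'\ln\langle e^{\lambda\tau}\rangle .$$

For Eq. (12), take $B=\{\hat\tau_n>\theta\}$ and choose $\lambda$ with $m_\lambda=\theta'>\theta$. Consistency gives $\mathbb Q_\lambda(B)\to1$, so the data-processing inequality bounds the limit inferior below by $-\frac43I(\theta')$. The function $I$ is finite and convex on $(0,\infty)$, hence continuous, and we let $\theta'\downarrow\theta$. The left tail is treated in the same way. ∎

## S4. Proof that the constants are optimal

### A. Theorem 3: Optimality of 8/9

*For every $v_0\in(1,3)$ there are birth–death chains along which $v\to v_0$ and the first inequality in Eq. (5) becomes an equality in the limit. In particular, the infimum of $\sigma_*^2/\sigma^2$ is $8/9$.*

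*Proof.* Fix $\kappa>1/2$, and let $N$ be so large that $\kappa>N/(2N-1)$. Take $\Omega=\{1,\dots,N\}$ and $a=0$. Put $\eta_x=x(x-1)/(2x-1)$, and choose the rates
$$k_{x,x+1}=b_x\equiv\frac{\kappa(N-x)-(\eta_N-\eta_x)}{\eta_{x+1}-\eta_x},\qquad k_{x,x-1}=b_x+1 .$$
Then $b_N=0$. For $x<N$ we have $b_x>0$, because $\eta$ is increasing and
$$\eta_N-\eta_x=\frac{N-x}{2}\Big[1+\frac1{(2x-1)(2N-1)}\Big]\le\frac{N(N-x)}{2N-1}.$$
The drift equals $-1$ in every state, so $T_x=x$.

Let $A$ be the self-adjoint operator on $L^2(\pi)$ with $\mathcal F(f)=\langle fAf\rangle$. Then
$$AT(x)=(b_x+1)\eta_x-b_x\eta_{x+1}=\eta_N-\kappa(N-x).$$
Since $\langle AT\rangle=0$, we obtain $m=N-\eta_N/\kappa\ge N(1-1/2\kappa)$ and $A(T-m)=\kappa(T-m)$. Thus $\mathcal F(T)=\kappa V$. The minimum in Eq. (4) is attained at $f=(T-m)/(1+\kappa)$, and
$$\sigma^2-\sigma_*^2=\frac{\kappa V}{1+\kappa}.$$

By Eqs. (S4) and (S6), $0\le M-4\kappa V\le m$. As $N\to\infty$ we have $m/M\le1/m\to0$, so $M/V\to4\kappa$. Consequently $v\to(4\kappa+1)/(4\kappa-1)$, which ranges over $(1,3)$. Both sides of the first inequality in Eq. (5) tend to $\kappa/[(1+\kappa)(1+4\kappa)]$, and this approaches $1/9$ as $\kappa\downarrow1/2$. ∎

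### B. Theorem 4: Optimality of 4/3

*For every $\delta>0$ there is a birth–death chain with $m>1$ for which $J(1)\ge(\frac43-\delta)I(1)$. For this chain there is also a consistent estimator with*
$$\mathbb P(\hat\tau_n<1)\le e^{-n(4/3-\delta)I(1)}\qquad\forall\,n\ge1 .$$

*Proof.* Fix $\epsilon>0$. Below, $C$ and the constants in $O(\cdot)$ depend only on $\epsilon$. Take $\Omega=\{0,\dots,N\}$, $a=N+1$, $\omega=e^{2\epsilon N}$, and
$$k_{01}=1,\qquad k_{x,x\pm1}=\omega e^{\mp3\epsilon}\quad(1\le x\le N).$$
Then $\pi_x=\pi_0\,\omega^{-1}e^{3\epsilon-6\epsilon x}$ for $x\ge1$, and $\pi_0\to1$ as $N\to\infty$.

*Step 1: Upper bound on $I(1)$.* From state 1 the chain reaches $a$ before 0 with probability
$$p=\frac{e^{6\epsilon}-1}{e^{6\epsilon(N+1)}-1}.$$
Hence $m\ge\pi_0/p>1$ for large $N$.

By optional stopping, the mean exit time from $\{1,\dots,N\}$ is at most $N/(2\omega\sinh3\epsilon)$ from every state. By Markov's inequality and the Markov property, the exit time exceeds $1/2$ with probability at most $2^{-\lfloor\omega\sinh(3\epsilon)/2N\rfloor}=o(p)$. Thus
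$$\mathbb P(\tau\le1)\ge\pi_0(1-e^{-1/2})\,p\,[1-o(1)].$$
Chernoff's inequality $\mathbb P(\tau\le1)\le e^{-I(1)}$ now gives

$$0<I(1)\le6\epsilon N+O(1). \tag{S8}$$

*Step 2: Decomposition of the relative entropy.* Let $\mathbb Q\in\mathcal R$ have mean at most 1, equilibrium $\pi'$, and mean passage times $T'_i$. Let $K_i$ be its relative entropy with respect to $\mathbb P$ when both processes start at $i$. Then

$$D(\mathbb Q\|\mathbb P)=\sum_i\pi'_i\big(\ln\pi'_i-\ln\pi_i+K_i\big)\ge-\ln(N+1)+\sum_i\pi'_i(K_i-\ln\pi_i). \tag{S9}$$

Let $\bar t_x$ and $\bar n_{xy}$ be the mean occupation times and jump counts under $\mathbb Q$ started at $i$. By Eq. (S2), $K_i$ is a sum of nonnegative terms, one per directed edge. Since $r\ln r-r+1\ge\xi r-(e^\xi-1)$, the term of the edge $(x,y)$ is at least

$$\xi\,\bar n_{xy}-(e^\xi-1)k_{xy}\bar t_x\qquad\forall\,\xi\in\mathbb R. \tag{S10}$$

*Step 3: Paths starting at $i\ge1$.* Use $\xi=6\epsilon$ for upward jumps and $\xi=-6\epsilon$ for downward jumps. The terms containing $\bar t_x$ cancel for $1\le x\le N$. The net number of upward jumps is $N+1-i$, and $\bar t_0\le T'_i$. Hence $K_i\ge6\epsilon(N+1-i)-CT'_i$, and

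$$K_i-\ln\pi_i\ge8\epsilon N-CT'_i. \tag{S11}$$

*Step 4: Paths starting at 0.* Put
$$\zeta\equiv\ln\frac{\cosh3\epsilon}{\cosh\epsilon}=\int_\epsilon^{3\epsilon}\tanh y\,dy\le4\epsilon^2,\qquad\rho\equiv4\epsilon+\frac\zeta\epsilon\le8\epsilon .$$
We claim that, whenever $\pi'_0\ge1/N$,

$$K_0\ge\rho N-O(\sqrt N)-CT'_0. \tag{S12}$$

We may assume $K_0\le8\epsilon N$, since otherwise the claim is trivial. Write $n_x^+=\bar n_{x,x+1}$ and $n_x^-=\bar n_{x+1,x}$, with $n_N^-=0$. Then $n_x^+=n_x^-+1$. Use $\xi=\zeta\pm4\epsilon$ for upward and downward jumps, respectively. The terms containing $\bar t_x$ again cancel for $x\ge1$, so

$$K_0\ge4\epsilon N+\zeta\sum_x(n_x^++n_x^-)-CT'_0. \tag{S13}$$

It remains to show that detailed balance forces many recrossings. For $x\ge1$, apply Eq. (S10) with $\xi=\max\{0,-\ln(\omega\bar t_x)\}$ and $n_x^+\ge1$. It shows that the term of the edge $(x,x+1)$ is at least $-\ln(\omega\bar t_x)-1$. Among the last $\lceil\sqrt N\rceil$ states there is a state $j$ whose term is at most $8\epsilon\sqrt N$. For this state,
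$$j=N-O(\sqrt N),\qquad-\ln\bar t_j\le2\epsilon N+O(\sqrt N).$$

Detailed balance for $\mathbb Q$ gives
$$\frac{n_x^+}{n_x^-}=\frac{\bar t_x/\pi'_x}{\bar t_{x+1}/\pi'_{x+1}}\qquad(x<N).$$
Moreover $\bar t_0\le T'_0\le1/\pi'_0\le N$. Telescoping therefore yields
$$\sum_{x<j}\ln\frac{n_x^+}{n_x^-}=\ln\frac{\bar t_0\,\pi'_j}{\pi'_0\,\bar t_j}\le2\epsilon N+O(\sqrt N).$$

The elementary inequality $\ln(y/y')\ge2(y-y')/(y+y')$ for $y\ge y'>0$ gives $\ln(n_x^+/n_x^-)\ge2/(n_x^++n_x^-)$. By the Cauchy–Schwarz inequality,
$$\sum_{x<j}(n_x^++n_x^-)\ge\frac{2j^2}{2\epsilon N+O(\sqrt N)}\ge\frac N\epsilon-O(\sqrt N).$$
Together with Eq. (S13) this proves Eq. (S12).

*Step 5: Combining the bounds.* If $\pi'_0<1/N$, we use $\pi'_0K_0\ge0\ge\pi'_0\rho N-\rho$ in place of Eq. (S12). In either case, Eqs. (S9), (S11) and (S12) with $\sum_i\pi'_iT'_i\le1$ give
$$K\equiv\inf\{D(\mathbb Q\|\mathbb P):\mathbb Q\in\mathcal R,\ \langle\tau\rangle_{\mathbb Q}\le1\}\ge\rho N-O(\sqrt N).$$
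By Eq. (S8),
$$\liminf_{N\to\infty}\frac K{I(1)}\ge\frac{\rho}{6\epsilon}=\frac23+\frac{\zeta}{6\epsilon^2},$$
and the right side tends to $4/3$ as $\epsilon\to0$. We can therefore fix $\epsilon$ and $N$ such that
$$J(1)\ge K>K'\equiv(\tfrac43-\delta)I(1).$$

*Step 6: An estimator with this exponent.* We use the standard mixture likelihood-ratio test, tailored to $\mathbb P$. Let $\{\mathbb Q_j\}_{j\ge1}$ be dense in $\mathcal R$ in the parametrization (S5). Let $\Lambda_n=\sum_j2^{-j}\,d\mathbb Q_j^{\otimes n}/d\mathbb P^{\otimes n}$, and define
$$\hat\tau_n=\begin{cases}\overline\tau_n,&\Lambda_n\ge e^{nK'},\\[2pt]\max(\overline\tau_n,1),&\text{otherwise.}\end{cases}$$
Since $\langle\Lambda_n\rangle=1$, Markov's inequality gives $\mathbb P(\hat\tau_n<1)\le e^{-nK'}$.

To check consistency, let $\mathbb Q\in\mathcal R$. If its mean is at least 1, both branches converge to that mean. Otherwise $D(\mathbb Q\|\mathbb P)\ge K$, so for some $\mathbb Q_j$ close to $\mathbb Q$,
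$$\big\langle\ln(d\mathbb Q_j/d\mathbb P)\big\rangle_{\mathbb Q}=D(\mathbb Q\|\mathbb P)-D(\mathbb Q\|\mathbb Q_j)>K'.$$
By the law of large numbers, $\mathbb Q$-almost surely $\Lambda_n\ge e^{nK'}$ for all large $n$, and then $\hat\tau_n=\overline\tau_n$. ∎

## References

[1] R. Bebon and A. Godec, *Controlling uncertainty of empirical first-passage times in the small-sample regime*, Phys. Rev. Lett. **131**, 237101 (2023); arXiv:2301.08732.

[2] R. Bebon and A. Godec, *Concentration of empirical first-passage times*, arXiv:2501.03810.

[3] J.-H. Prinz *et al.*, J. Chem. Phys. **134**, 174105 (2011).

[4] B. Trendelkamp-Schroer and F. Noé, Phys. Rev. X **6**, 011009 (2016).

[5] P. E. Greenwood and W. Wefelmeyer, Ann. Statist. **23**, 132 (1995); Bernoulli **5**, 109 (1999).

[6] M. A. Zazanis, *Asymptotic variance of passage time estimators in Markov chains*, Probab. Eng. Inf. Sci. **21** (2007).

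[7] S. Grünewälder and K. Obermayer, *The optimal unbiased value estimator and its relation to LSTD, TD and MC*, Mach. Learn. **83** (2011); arXiv:0908.3458.

[8] D. Cheikhi and D. Russo, *On the statistical benefits of temporal difference learning*, arXiv:2301.13289.

[9] X. Cheng and J. Weare, *The surprising efficiency of temporal difference learning for rare event prediction*, arXiv:2405.17638.

[10] Y. Hasegawa and T. Van Vu, Phys. Rev. E **99**, 062126 (2019); A. Pal, S. Reuveni, and S. Rahav, arXiv:2103.16578.

[11] R. R. Bahadur, Sankhyā **22**, 229 (1960).

[12] R. Chetrite and H. Touchette, Ann. Henri Poincaré **16**, 2005 (2015).

[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998), Theorem 2.2.3.

[14] A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998).

[15] W. Niemiro, Ann. Statist. **20**, 1514 (1992).
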